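\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\toL}{\underset{n\rightarrow\infty}{\overset{\mathcal{L}}{\longrightarrow}}}

\begin{document}

\title{\textbf{A short proof of the chi-square limit of empirical phi-divergence test statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Felipe, Garc\'{\i}a-Segador, Mart\'{\i}n, Miranda and Pardo showed that, in the logistic regression model, every empirical phi-divergence test statistic has a chi-square limit under a simple null hypothesis. We give a short, self-contained proof of this theorem. The idea is to use the summands of Pearson's statistic as nonnegative weights. A single triangle inequality then gives the asymptotic form of the Lagrange multiplier, with no preliminary rate of convergence and no estimate of third moments. The same weights give the limit for every divergence. Only second moments are assumed, and the existence of the multiplier is proved along the way. We also give a direct proof that the tests are consistent.
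\end{abstract}

\section{Introduction}

Empirical likelihood, due to Owen \cite{owe88,owe90,owe01} and developed for general estimating equations by Qin and Lawless \cite{qila94}, tests a hypothesis by reweighting the sample until the hypothesis holds. The likelihood ratio test compares the new weights with the uniform ones through the Kullback-Leibler divergence. Felipe et al.\ \cite{fel21} replaced it by an arbitrary phi-divergence in the logistic regression model. Their main result \cite[Theorem 2]{fel21} is that the chi-square limit is unaffected. For general estimating equations, Balakrishnan, Mart\'{\i}n and Pardo \cite{bamapa15} had derived such a result from the expansions in \cite{qila94}.

The proof in \cite{fel21} follows Owen \cite{owe90} and goes through the equation for the Lagrange multiplier twice. The first pass splits the multiplier into length and direction, shows that the length is $O_p(n^{-1/2})$, and deduces that the denominators in the equation are uniformly close to $1$. The second pass linearizes the equation, and bounds the remainder using these two facts and an estimate of the third sample moment. The resulting expansion is then substituted into a quadratic approximation of the statistic.

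Several variants of this argument are known for the likelihood ratio. Peng and Schick \cite[Section 5]{pesc13} give a deterministic version, which includes the existence of the multiplier and has error bounds involving third and fourth sample moments. Hjort, McKeague and Van Keilegom \cite{hjmcva09} take existence as a hypothesis and compare the maximum of the dual problem with that of a quadratic function. One can also work directly with the weights that minimize a given divergence \cite{duglna21,nam26}. These last two approaches treat the statistic as the optimal value of an optimization problem, whereas in \cite{fel21} the weights are optimized for one divergence and inserted into another.

In this paper we replace both passes by one inequality. It rests on two identities, displayed in \eqref{identities} below, and both of them are classical: one underlies Owen's first pass and the other his second. Our contribution is to use them together. The remainder in the second identity is a combination of the observations with nonnegative coefficients, and the first identity gives the sum of those coefficients exactly. We have not seen the multiplier linearized in this way before.

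Let us fix the notation. Let $(\bm X_1,Y_1),\dots,(\bm X_n,Y_n)$ be independent and identically distributed, with $\bm X_i\in\mathbb{R}^q$, $Y_i\in\{0,1\}$ and
\[
P(Y_i=1\mid \bm X_i)=\pi(\bm X_i^T\bm\beta),\qquad \pi(x)=\frac{e^x}{1+e^x}.
\]
To test
\begin{equation}\label{test}
H_0:\bm\beta=\bm\beta_0\quad\text{versus}\quad H_1:\bm\beta\neq\bm\beta_0,
\end{equation}
put $\bm g_i:=\bm X_i\,(Y_i-\pi(\bm X_i^T\bm\beta_0))$. The empirical likelihood weights $\bm p=(p_1,\dots,p_n)^T$ maximize $\prod_i p_i$ among the probability vectors with $\sum_i p_i\bm g_i=\bm 0$. They are given by
\begin{equation}\label{weights}
p_i=\frac1n\cdot\frac{1}{1+\bm t^T\bm g_i},\qquad i=1,\dots,n,
\end{equation}
whenever the multiplier $\bm t\in\mathbb{R}^q$ solves
\begin{equation}\label{system}
\sum_{i=1}^n\frac{\bm g_i}{1+\bm t^T\bm g_i}=\bm 0,\qquad 1+\bm t^T\bm g_i>0\ \text{ for all } i.
\end{equation}
Indeed, \eqref{weights} and \eqref{system} give $\sum_i p_i\bm g_i=\bm 0$ and $\sum_i p_i=\sum_i p_i(1+\bm t^T\bm g_i)=1$. For any competitor $\bm p'\ne\bm p$, the ratios $p_i'/p_i=np_i'(1+\bm t^T\bm g_i)$ have arithmetic mean $1$ and are not all equal, so their product is less than $1$. In particular, all solutions of \eqref{system} give the same weights.

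Under $H_0$ we need only the following conditions.
\begin{itemize}
\item {\bf A1:} $E[\bm g_1]=\bm 0$.
\item {\bf A2:} The matrix $\bm\Sigma:=E[\bm g_1\bm g_1^T]$ is finite and positive definite.
\end{itemize}
They are contained in conditions {\bf C1} and {\bf C4} of \cite{fel21}. The other seven conditions of that paper will not be used.

Section 2 recalls the test statistics, obtains their asymptotic distribution and proves consistency. Section 3 contains the conclusions.

\section{Empirical phi-divergence test statistics}

Let $\Phi$ be the class of twice differentiable convex functions $\phi:(0,\infty)\rightarrow\mathbb{R}$ with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. The phi-divergence between the uniform vector $\bm u=(1/n,\dots,1/n)^T$ and $\bm p$ is
\[
d_\phi(\bm u,\bm p)=\sum_{i=1}^n p_i\,\phi\Big(\frac{1}{np_i}\Big).
\]
The condition $\phi'(1)=0$ is only a normalization, because adding a multiple of $x-1$ to $\phi(x)$ leaves $d_\phi$ unchanged.

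\begin{definition}[\cite{fel21}]
For $\phi\in\Phi$, the empirical phi-divergence test statistic for \eqref{test} is
\begin{equation}\label{statistic}
T_n^\phi(\bm\beta_0):=\frac{2n}{\phi''(1)}\,d_\phi(\bm u,\bm p)
=\frac{2}{\phi''(1)}\sum_{i=1}^n\frac{\phi(1+\bm t^T\bm g_i)}{1+\bm t^T\bm g_i}.
\end{equation}
\end{definition}

If \eqref{system} has no solution, we give this statistic and its variant below the value $+\infty$. As the next theorem shows, this convention has no effect on the limit under $H_0$.

\subsection{Asymptotic distribution}

The following result contains \cite[Theorem 2]{fel21}. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

\begin{theorem}\label{main}
Under $H_0$ and conditions {\bf A1} and {\bf A2}, system \eqref{system} has a unique solution with probability tending to $1$, and
\[
T_n^\phi(\bm\beta_0)\toL\chi^2_q\qquad\text{for every }\phi\in\Phi .
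\]
\end{theorem}

\begin{proof}
Standardize by setting $\bm z_i:=(n\bm\Sigma)^{-1/2}\bm g_i$ and $\bm\lambda:=(n\bm\Sigma)^{1/2}\bm t$. With $\gamma_i:=\bm\lambda^T\bm z_i=\bm t^T\bm g_i$, system \eqref{system} becomes
\begin{equation}\label{standard}
\sum_{i=1}^n\frac{\bm z_i}{1+\gamma_i}=\bm 0,\qquad 1+\gamma_i>0\ \text{ for all } i.
\end{equation}
Let
\[
\bm U:=\sum_{i=1}^n\bm z_i,\qquad
\bm V:=\sum_{i=1}^n\bm z_i\bm z_i^T,\qquad
M:=\max_{1\le i\le n}\|\bm z_i\|.
\]
By the Central Limit Theorem, $\bm U$ converges in law to $\mathcal{N}(\bm 0,\bm I)$. By the Law of Large Numbers, $\bm V=\bm I+o_p(1)$. Also $M=o_p(1)$, because $W:=\bm g_1^T\bm\Sigma^{-1}\bm g_1$ is integrable and so, for every $\delta>0$,
\[
P(M^2>\delta)\le nP(W>n\delta)\le\delta^{-1}E\big[W\,\mathbf{1}_{\{W>n\delta\}}\big]\longrightarrow0 .
\]
Hence
\[
\varepsilon:=\|\bm I-\bm V\|+M\|\bm U\|=o_p(1),
\]
and we may work on the event $\{\varepsilon<1\}$.

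\medskip
\noindent\emph{Existence.} Let $K:=\{\bm v\in\mathbb{R}^q:1+\bm v^T\bm z_i\ge0\text{ for all }i\}$. For $\bm v\in K$,
\[
\|\bm U+\bm V\bm v\|=\Big\|\sum_{i=1}^n(1+\bm v^T\bm z_i)\bm z_i\Big\|\le M(n+\bm v^T\bm U),
\]
so $\|\bm v\|\le\varepsilon\|\bm v\|+nM+\|\bm U\|$. Thus $K$ is compact, and $\prod_i(1+\bm v^T\bm z_i)$ attains its maximum over $K$ at some point $\bm\lambda$. Since $\bm 0\in K$, the maximum is at least $1$, so all factors are positive at $\bm\lambda$. The logarithm of the product therefore has zero gradient there, which is \eqref{standard}. The solution is unique because this logarithm is strictly concave, $\bm V$ being invertible.

\medskip
\noindent\emph{The multiplier.} Consider the nonnegative numbers
\[
r_i:=\frac{\gamma_i^2}{1+\gamma_i}
=\gamma_i-\frac{\gamma_i}{1+\gamma_i}
=\gamma_i-1+\frac{1}{1+\gamma_i}.
\]
By \eqref{standard}, the last two expressions give, respectively,
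\begin{equation}\label{identities}
\sum_{i=1}^n r_i=\bm\lambda^T\bm U,
\qquad
\sum_{i=1}^n r_i\bm z_i=\bm V\bm\lambda-\bm U .
\end{equation}
The triangle inequality now yields
\begin{equation}\label{key}
\|\bm V\bm\lambda-\bm U\|\le M\,\bm\lambda^T\bm U .
\end{equation}
Hence $\|\bm\lambda-\bm U\|\le\varepsilon\|\bm\lambda\|$, and so
\begin{equation}\label{linear}
\|\bm\lambda-\bm U\|\le\frac{\varepsilon}{1-\varepsilon}\,\|\bm U\|=o_p(1).
\end{equation}

\medskip
\noindent\emph{The statistic.} By Taylor's formula, $\phi(1+x)=\frac12\phi''(1)\,x^2\kappa(x)$, where $\kappa(x)\rightarrow\kappa(0)=1$ as $x\rightarrow0$. By \eqref{linear}, $\max_i|\gamma_i|\le M\|\bm\lambda\|=o_p(1)$, and thus $\max_i|\kappa(\gamma_i)-1|=o_p(1)$. Since $r_i\ge0$, it follows from \eqref{statistic}, \eqref{identities} and \eqref{linear} that
\[
T_n^\phi(\bm\beta_0)=\sum_{i=1}^n r_i\,\kappa(\gamma_i)
=(1+o_p(1))\,\bm\lambda^T\bm U
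=\|\bm U\|^2+o_p(1)\toL\chi^2_q. \qedhere
\]
\end{proof}

The $r_i$ are the summands of Pearson's statistic, which is \eqref{statistic} with $\phi(x)=\frac12(x-1)^2$. To see what is gained by keeping them intact, note that the classical proof bounds the vector in \eqref{key} by
\[
\|\bm\lambda\|^2\cdot\max_{1\le i\le n}\frac{1}{1+\gamma_i}\cdot\sum_{i=1}^n\|\bm z_i\|^3 .
\]
Each of the three factors needs its own estimate. In particular, the bound is quadratic in $\bm\lambda$, so the size of $\bm\lambda$ has to be found beforehand. The right-hand side of \eqref{key} has no denominators and is linear in $\bm\lambda$ with a coefficient that tends to zero, so it can simply be absorbed.

The extension to $(h,\phi)$-divergences \cite[Theorem 3]{fel21} follows in the same way as in that paper. Let $h:[0,\infty)\rightarrow[0,\infty)$ be differentiable, with $h(0)=0$ and $h'(0)>0$, and put
\[
T_n^{\phi,h}(\bm\beta_0):=\frac{2n}{\phi''(1)h'(0)}\,h\big(d_\phi(\bm u,\bm p)\big).
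\]

\begin{theorem}
Under the conditions of Theorem \ref{main}, $T_n^{\phi,h}(\bm\beta_0)$ converges in law to $\chi^2_q$.
\end{theorem}

\begin{proof}
Theorem \ref{main} gives $d_\phi(\bm u,\bm p)=O_p(1/n)$. As $h(x)=h'(0)\,x\,(1+o(1))$ for $x\downarrow0$, we get $T_n^{\phi,h}(\bm\beta_0)=(1+o_p(1))\,T_n^{\phi}(\bm\beta_0)$.
\end{proof}

\subsection{Power function}

By Theorem \ref{main}, the test that rejects $H_0$ when $T_n^\phi(\bm\beta_0)$ exceeds the $(1-\alpha)$-quantile of $\chi^2_q$ has asymptotic level $\alpha$. In \cite{fel21}, its consistency is deduced from a normal approximation under a fixed alternative (Theorem 4 there), which assumes that a population version of \eqref{system} can be solved. We neither use nor reprove that approximation, since consistency can be obtained directly.

\begin{theorem}
Suppose that the true parameter is $\bm\beta^*\neq\bm\beta_0$, with $E_{\bm\beta^*}\|\bm g_1\|^2<\infty$ and $E_{\bm\beta^*}[\bm g_1]\neq\bm 0$. Then $T_n^\phi(\bm\beta_0)\rightarrow\infty$ almost surely for every $\phi\in\Phi$, and so the power at $\bm\beta^*$ tends to $1$.
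\end{theorem}

The assumption on the mean follows from the identifiability condition {\bf C1} of \cite{fel21}, applied with true parameter $\bm\beta^*$.

\begin{proof}
The function $f(w):=2w\phi(1/w)/\phi''(1)$ is convex on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f''(1)=2$. Choose $\delta\in(0,1)$ such that $f(w)\ge(w-1)^2/2$ for $|w-1|\le\delta$. By convexity, $f(w)\ge\delta|w-1|/2$ for all other $w>0$. In both cases
\[
(w-1)^2\le 2f(w)+4\delta^{-2}f(w)^2 .
\]
Write $T:=T_n^\phi(\bm\beta_0)$. If $T$ is finite, then $T=\sum_i f(np_i)$ with nonnegative terms, and $\sum_i\bm g_i=\sum_i(1-np_i)\bm g_i$. The Cauchy-Schwarz inequality then gives
\[
n\,\Big\|\frac1n\sum_{i=1}^n\bm g_i\Big\|^2\le\big(2T+4\delta^{-2}T^2\big)\cdot\frac1n\sum_{i=1}^n\|\bm g_i\|^2 .
\]
By the Strong Law of Large Numbers, almost surely the left-hand side tends to infinity and the last average has a finite limit. Hence $T\rightarrow\infty$.
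\end{proof}

\section{Conclusions}

The chi-square limit of the whole family of empirical phi-divergence test statistics comes from three sums with the same nonnegative weights $r_i$. The sum $\sum_i r_i$ is known exactly, $\sum_i r_i\bm z_i$ is the error made in linearizing the multiplier equation, and $\sum_i r_i\kappa(\gamma_i)$ is the test statistic. The first sum controls the other two. This removes the preliminary rate for the multiplier, the estimate of third moments and the substitution into a quadratic form. It also makes existence part of the proof, in place of an assumption on the convex hull of the sample.

The logistic form of $\bm g_i$ played no role. Theorem \ref{main} therefore holds for any independent and identically distributed vectors satisfying {\bf A1} and {\bf A2}. For $\phi(x)=x\log x-x+1$, the argument is a short proof of Owen's chi-square limit for a vector mean \cite{owe90}.

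\end{document}
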